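\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\med}{med}

\title{One Alcove Suffices: Hardness of Time-Optimal Multi-Agent Path Finding on a Corridor and of Distance-Optimal Path Finding on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how simple an environment can be while optimal multi-agent path finding (MAPF) remains intractable.
On a path or a cycle agents cannot overtake one another, and the problem is easy.
We show that one additional vertex makes it hard.
Minimizing makespan or flowtime is NP-hard on a path with a single pendant vertex, that is, a corridor with one alcove.
Minimizing total distance is NP-hard on a cycle with a single pendant vertex, with two empty vertices, for both parallel and sequential motion.
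Both environments are grid graphs.
For the two time objectives we obtain a complete classification of the subgraph-closed graph classes of bounded degree: the problem is NP-hard if the class contains every corridor with one alcove, and it is solvable in polynomial time otherwise.
All the hardness results come from one reduction from 3-SAT to a sorting problem with two stacks and one buffer cell.
The complexity of minimizing total distance on the corridor remains open.
\end{abstract}

\begin{table}[t]
\caption{NP-hardness results for optimal MAPF on restricted graphs.}
\label{tab:comp}
\centering\small
\begin{tabular}{llccc}
\toprule
Paper & Graphs & Distance & Makespan & Flowtime\\
\midrule
Banfi et al.~\cite{banfi} & grids with obstacles & & \checkmark & \checkmark\\
Geft and Halperin~\cite{gh} & 3-row grids with obstacles & \checkmark & & \\
Fioravantes et al.~\cite{fior25} & trees with 11 leaves & & \checkmark & \\
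Koyfman et al.~\cite{koyfman} & trees & \checkmark & & \checkmark\\
Geft~\cite{geft26} & subdivided stars & \checkmark & \checkmark & \checkmark\\
Geft~\cite{geft26} & trees of maximum degree 3 & \checkmark & & \\
\midrule
\textbf{this work} & path with one pendant vertex & & \checkmark & \checkmark\\
\textbf{this work} & cycle with one pendant vertex & \checkmark & & \\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
Fleets of robots often work in environments that were built for them, such as automated warehouses~\cite{wurman}.
Space there is expensive, so much of the traffic runs through aisles that are one robot wide.
Multi-agent path finding (MAPF) is the usual model for coordinating this traffic.
Agents occupy vertices of a graph and have to reach their targets without colliding, while minimizing the total distance traveled, the last arrival time (makespan), or the sum of the arrival times (flowtime).

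All three problems are NP-hard.
To locate the source of the difficulty, Geft and Halperin~\cite{gh} proposed looking for the simplest graphs on which hardness persists.
The question matters to algorithm design, since a hard family of graphs rules out, as a route to tractability, every structural parameter that is bounded on it.
In this work we prove hardness on graphs that are one vertex away from being trivial.
For the time objectives we also prove that the search ends there, as far as subgraph-closed classes of bounded degree are concerned.

\textbf{Previous work.}
The first results concern total distance with one empty vertex, on general graphs~\cite{goldreich} and on the square grid~\cite{rw}.
Hardness for parallel motion and for the time objectives was shown on general graphs~\cite{yl} and then on planar graphs~\cite{yu}.
Grids with obstacles were treated by Banfi et al.~\cite{banfi} and Geft~\cite{geft23} for the time objectives, and by Geft and Halperin~\cite{gh} for distance.
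The last of these constructions has only three rows, but it has a separate gadget, with alternative routes, for each variable and each clause of a formula.

Attention has since moved to trees.
Fioravantes et al.\ proved that makespan is hard on trees of maximum degree five~\cite{fior24} and on trees with eleven leaves~\cite{fior25}.
Koyfman et al.~\cite{koyfman} and Geft~\cite{geft26} independently settled distance and flowtime on trees.
Geft's results hold for all three objectives on subdivided stars with an unbounded number of legs, and for distance also on comb-like trees of maximum degree three.
Table~\ref{tab:comp} gives a summary.
None of these theorems covers an environment with room for just one agent to step aside.

\textbf{Contribution.}
We prove three results about the graphs in Figure~\ref{fig:maps}.
\begin{itemize}
\item Minimizing makespan or flowtime is NP-hard on a path with one pendant vertex (Corollary~\ref{cor:time}).
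\item Minimizing total distance is NP-hard on a cycle with one pendant vertex, with two empty vertices, for parallel and for sequential motion (Corollary~\ref{cor:dist}).
\item Consider any class of graphs that has bounded degree and is closed under taking subgraphs. If it omits some path with one pendant vertex, then makespan and flowtime can be minimized on it in polynomial time. Otherwise both problems are NP-hard (Theorem~\ref{thm:dich}).
\end{itemize}
We do not obtain such a classification for distance, where the path with one pendant vertex is left open.

Our graphs have no room for gadgets, so the formula has to be encoded entirely in the order of the agents.
We use two lower bounds, one on the traffic across each cut of this order and one on the number of visits to the pendant vertex.
A plan that meets both bounds must trace an Euler tour of a digraph of our choice, and it must respect precedence constraints along the way.

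Several ingredients have precedents.
Counting trips across cuts is the idea behind Karp's solution of the elevator problem~\cite[Section 5.4.8]{knuth}, and it also underlies the algorithms of Atallah and Kosaraju~\cite{ak} for moving objects along a line.
Euler tours with precedence constraints were shown to be hard, in a different formulation, by Kerivin et al.~\cite{klm}.
Choosing between two lanes per variable is a standard device, used for example in~\cite{gh}.
The translation between stack operations and makespan, and the use of padding agents for flowtime, follow Geft~\cite{geft26}.
All proofs below are self-contained.

\textbf{Organization.}
Section~\ref{sec:terminology} defines the problems, together with an auxiliary problem that we call shunting.
Section~\ref{sec:cuts} develops the lower bound for shunting, and Section~\ref{sec:shunting} proves that attaining it is hard.
Sections~\ref{sec:time} and~\ref{sec:dist} carry this over to time-optimal and distance-optimal MAPF.
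Section~\ref{sec:dich} contains the classification.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.42]
\fill[gray!50] (0,1) rectangle (13,2);
\fill[white] (6,1) rectangle (7,2);
\draw (0,0) grid (13,2);
\node at (6.5,0.5) {$\bullet$};
\node at (6.5,1.5) {$\times$};
\node at (3,-0.7) {$L$};
\node at (10,-0.7) {$R$};
\fill[gray!50] (16,0) rectangle (17,3);
\fill[white] (16,1) rectangle (17,2);
\fill[gray!50] (18,1) rectangle (28,2);
\draw (16,0) grid (29,3);
\node at (17.5,1.5) {$\bullet$};
\node at (16.5,1.5) {$\times$};
\end{tikzpicture}
\caption{A corridor and a ring, each with one alcove (cross) next to the junction (dot). Gray cells are obstacles.}
\label{fig:maps}
\end{figure}

\section{Terminology}\label{sec:terminology}
A MAPF instance consists of an undirected graph $G=(V,E)$ and a set of agents with distinct start vertices and distinct target vertices.
In each time step, every agent waits or moves along an edge.
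A \emph{motion plan} takes all agents to their targets so that no two agents share a vertex and no two exchange their vertices in one step.
An agent may enter a vertex that another is leaving.
Motion is parallel unless we say otherwise; a plan is \emph{sequential} if only one agent moves in each step.

The \emph{completion time} of an agent is the first time from which it stays at its target.
The \emph{makespan} of a plan is the largest completion time, its \emph{flowtime} is the sum of the completion times, and its \emph{distance cost} is the total number of edge traversals.

\textbf{Corridors and rings.}
The graph $Y_k$ is a path on $2k+1$ vertices together with one more vertex, the \emph{alcove}, which is adjacent only to the middle vertex of the path, the \emph{junction}.
A \emph{ring with an alcove} is obtained in the same way from a cycle.

\textbf{States and transfers.}
The two arms of $Y_k$ act as stacks whose tops face the junction.
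Accordingly, a \emph{state} distributes $n$ agents among two stacks $L$ and $R$ and an alcove of capacity one.
We write $\ell$ for the height of $L$ and $b\in\{0,1\}$ for the number of agents in the alcove.
A \emph{transfer} moves the top agent of one of these three containers to the top of another.
It is a \emph{pickup} if it goes into the alcove, a \emph{drop} if it comes out of the alcove, and a \emph{pass} otherwise.
A pass is \emph{loaded} if $b=1$ and \emph{empty} if $b=0$.

The \emph{line} of a state lists $L$ from bottom to top, then the alcove, then $R$ from top to bottom.
The \emph{position} of an agent is its index in the line, counted from the left.
Only loaded passes change the line.
A loaded pass that takes $\ell$ from $j-1$ to $j$, or from $j$ to $j-1$, exchanges the agents in positions $j$ and $j+1$.

\medskip
\noindent\textbf{Optimal Shunting}:
Given a start state and a target state, both with all agents in $R$, and an integer $T$, can the target state be reached with at most $T$ transfers?

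\section{Lower Bounds Using Cuts}\label{sec:cuts}
Fix a sequence of transfers.
For now its first and last states may be arbitrary; they define the \emph{start position} and the \emph{target position} of each agent.
Let $S_j$ be the set of agents in positions $1,\dots,j$ of the current state.
The \emph{demand} $c_j$ is the number of agents with start position at most $j$ and target position greater than $j$.
Equally many agents have to cross this cut in the other direction, and $c_0=c_n=0$.

We regard the states of the sequence as distinct even if a configuration repeats.
A set $X$ of states is \emph{admissible for $j$} if
\begin{itemize}
\item every state in $X$ has $\ell\ge j-1$,
\item every state with $\ell=j$ and $b=1$ is in $X$, and
\item the first and the last state are not in $X$.
\end{itemize}
A \emph{run} of $X$ is a maximal block of consecutive states in $X$.
The bottom $j-1$ agents of $L$ do not move during a run, and we call them its \emph{base}.
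A run \emph{improves} $S_j$ if, comparing the states just before and just after it, $S_j$ loses an agent with target position greater than $j$ and gains one with target position at most $j$.

\begin{lemma}\label{lem:cut}
Let $1\le j\le n$ and let $X$ be admissible for $j$.
Then $S_j$ is the same in any two consecutive states outside $X$, and it contains the base of a run both just before and just after that run.
Consequently $X$ has at least $c_j$ runs, and if it has exactly $c_j$ runs, then each of them improves $S_j$.
\end{lemma}

\begin{proof}
The set $S_j$ changes only in a loaded pass between a state with $\ell=j-1$ and a state with $\ell=j$.
The latter state is in $X$, which gives the first claim.
During a run, $S_j$ contains the base.
The transfer that begins the run either leaves $S_j$ unchanged or is a pass of the kind just described, which does not touch the bottom $j-1$ agents of $L$.
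In both cases $S_j$ contains the base just before the run.
The same argument applies to the transfer that ends it.
A run therefore replaces at most one member of $S_j$, while $c_j$ members have to be replaced in total.
\end{proof}

Now suppose that all agents start and end in $R$.
Put $m_i=\max(c_{i-1},c_i)$, and for $2\le i\le n$ let $X_i$ be the set of states with $\ell\ge i-1$.
This set is admissible for both $i-1$ and $i$.

\begin{lemma}\label{lem:lb}
A shunting sequence with $p$ pickups has at least $p-m_1+2\sum_{i=1}^n m_i$ transfers.
If equality holds, then each $X_i$ has exactly $m_i$ runs.
\end{lemma}

\begin{proof}
We count transfers by their destination.
By Lemma~\ref{lem:cut}, $X_i$ has at least $m_i$ runs, and each begins with a transfer that raises $L$ to height $i-1$.
Hence at least $\sum_{i=2}^n m_i$ transfers go to $L$.

For $1\le i\le n$, the set of states with $\ell+b\ge i$ is admissible for $i$, and also for $i-1$ when $i\ge2$.
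It thus has at least $m_i$ runs.
Each of them ends with a transfer that raises $R$ to height $n-i+1$.
Hence at least $\sum_{i=1}^n m_i$ transfers go to $R$.
The remaining $p$ transfers go to the alcove.
\end{proof}

\section{Optimal Shunting}\label{sec:shunting}
We begin with some intuition.
Seen from the line, the alcove is a vehicle with one seat: it picks up an agent, carries it past other agents, and drops it.
We divide the line into stations and let some agents travel from one station to another.
When the bound of Lemma~\ref{lem:lb} is met with the fewest possible pickups, the vehicle never drives empty between stations, so it follows an Euler tour.
Finding an Euler tour is easy.
However, every pickup and drop also shifts the agents nearby, and none of them may be pushed across a cut in the wrong direction.
We use this to dictate the order of the two visits to a station.

\textbf{From a formula to a tour.}
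Let $\phi$ be a 3-SAT formula with $\nu$ variables and $\mu$ clauses, each having three literals.
We build a directed multigraph $H$ with \emph{hubs} $u_0,\dots,u_{\nu+\mu}$, joined by directed paths that we call \emph{lanes}.
For the $i$th variable there are two \emph{literal lanes} from $u_{i-1}$ to $u_i$, one for each of its literals.
For the $i$th clause there are three \emph{clause lanes} from $u_{\nu+i-1}$ to $u_{\nu+i}$, one for each literal in it.

A clause lane has a single internal vertex, called a \emph{gate}.
The internal vertices of a literal lane are the gates of all the occurrences of that literal, in any order.
Every gate thus has an incoming and an outgoing arc on a literal lane, called its \emph{early} arcs, and two more on a clause lane, called its \emph{late} arcs.
Finally, we add two arcs from $u_{\nu+\mu}$ to $u_0$, one of which is named $e_0$, and one arc from $u_{\nu+\mu}$ to $u_\nu$.
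At every vertex the in-degree equals the out-degree, which is at most three.

A \emph{legal tour} is an Euler tour of $H$ that begins with $e_0$ and whose first visit to each gate uses the two early arcs.

\begin{lemma}\label{lem:tour}
$H$ has a legal tour if and only if $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
A legal tour never changes lanes at a gate.
After $e_0$ it therefore takes one literal lane per variable, which defines an assignment, and then one lane per clause.
The gate on each of these clause lanes must have been visited earlier along its literal lane, so that literal is true.

Conversely, take $e_0$, the lanes of the true literals of a satisfying assignment, and for each clause the lane of a true literal.
Return to $u_0$ and take the remaining literal lanes.
All gates have now been visited.
Take a second lane of each clause, return to $u_\nu$, and take the third lanes.
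\end{proof}

\textbf{From a tour to a line.}
The shunting instance $I$ has a \emph{station} for each vertex of $H$.
It also has two stations for each arc, called its \emph{left turn} and its \emph{right turn}.
An arc from $u$ to $v$ is represented by three agents, called \emph{travelers}.
The first goes from the station of $u$ to the arc's right turn, the second from there to its left turn, and the third from there to the station of $v$.
Let $K$ be the number of travelers.

Each station is a block of consecutive positions.
The left turns come first, beginning with that of $e_0$, then the hubs and gates, and then the right turns.
In particular, travelers reach a hub or a gate from the left and leave it to the right.
The contents of the stations are as follows, where $x$ denotes an incoming traveler and $y$ an outgoing one.
\begin{center}
\begin{tabular}{lll}
\toprule
Station & Start state & Target state\\
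\midrule
turn & $y$ & $x$\\
hub of out-degree $d$ & $y_1\cdots y_d$ & $x_1\cdots x_d$\\
gate & $y_2\;y_1\;z\;z'$ & $z\;z'\;x_2\;x_1$\\
\bottomrule
\end{tabular}
\end{center}
At a hub the numbering is arbitrary.
At a gate, $x_1$ and $y_1$ belong to the early arcs, $x_2$ and $y_2$ belong to the late arcs, and $z,z'$ are two additional agents.
Between any two consecutive stations we place a \emph{separator} of eight agents, each with its target position equal to its start position.
The total number of agents is $n=O(|\phi|)$.

The demand is constant along a separator and along a hub, and it changes by one across a turn.
For a gate in positions $a,\dots,a+3$, with $c=c_{a-1}$, we have
\begin{equation}\label{eq:gate}
(c_{a-1},c_a,c_{a+1},c_{a+2},c_{a+3})=(c,\;c+1,\;c+2,\;c+1,\;c).
\end{equation}
Since $m_1=1$, the bound of Lemma~\ref{lem:lb} for $K$ pickups is
\[
T^*=K-1+2\sum_{i=1}^n m_i .
\]

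\begin{theorem}\label{thm:shunt}
$I$ can be solved with at most $T^*$ transfers if and only if $\phi$ is satisfiable.
\end{theorem}

\begin{proof}
Suppose that $\phi$ is satisfiable.
A legal tour orders the travelers into a closed walk through the stations that starts and ends at the first station.
We pick up the first traveler from $R$.
Each traveler is carried to its destination by loaded passes, one for each agent on the way.
When a traveler $x$ arrives and $y$ is next in the walk, we act as follows.
\begin{itemize}
\item \emph{Hub.} We keep the delivered travelers in their target order and to the left of the waiting ones.
Pass to $L$ the delivered travelers that should precede $x$, and drop $x$ onto $L$.
Keep passing agents to $L$ until $y$ is on top of $R$, pick it up, and pass the rest of the station to $L$.
This takes $d-1$ passes.
\item \emph{Gate.} Pass agents to $L$ up to and including $z'$, and drop $x$ onto $R$.
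Pass $z'$ and $z$ back to $R$, pick up the top agent of $L$, and pass the rest of the station to $L$.
The tour is legal, so the two visits turn $y_2y_1zz'$ into $y_2zz'x_1$ and then into $zz'x_2x_1$.
They take $4+2+3$ and $3+2+4$ passes.
\item \emph{Turn.} At a right turn, pass $y$ to $L$, drop $x$ onto $R$, and pick up $y$.
At a left turn, do the same with $L$ and $R$ exchanged.
The first station is an exception: it is reached only at the end, when $L$ is empty, and we just drop $x$ onto $R$.
\end{itemize}
This produces the target state.

We charge each transfer to the station or separator where it takes place.
The separator agent in position $i$ is passed $2c_i=2m_i$ times.
For a station, let $c$ be the larger of the demands at its two boundaries.
A traveler that is carried over the station costs one pass per position of the station.
Including the station's own passes, pickups and drops, we get the following counts.
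\begin{center}
\begin{tabular}{llll}
\toprule
Station & Travelers carried over & Transfers & Sum of $m_i$\\
\midrule
hub & $2c-d$ & $d(2c-d)+d(d-1)+2d=2dc+d$ & $dc$\\
gate & $2c-2$ & $4(2c-2)+18+4=8c+14$ & $4c+6$\\
turn & $2c-2$ & $(2c-2)+1+2=2c+1$ & $c$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the number of transfers is twice the sum of the $m_i$ plus the number of outgoing travelers.
The first station needs one pass fewer, so the total is $T^*$.

For the other direction, take a solution with at most $T^*$ transfers.
We extract a legal tour in three steps.

\emph{Step 1: each traveler is picked up once, and no other agent is picked up.}
By Lemma~\ref{lem:lb} there are at most $K$ pickups.
A traveler has to cross the separator next to its start station in its direction of travel.
A separator plays this role for at most four travelers, so we can assign two of its agents to each of them.
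This gives $K$ disjoint triples.
Two agents change their relative order only while one of them is in the alcove.
Hence, in each triple, either the traveler is picked up or both separator agents are.
The claim follows.

It has two consequences.
First, a traveler stays in its start station until its pickup and is dropped in its target station, where a station now means the part of the line between the adjacent separators.
Second, equality holds in Lemma~\ref{lem:lb}, so Lemma~\ref{lem:cut} gives the following.
\begin{equation}\label{eq:tight}
\text{If $j\in\{i-1,i\}$ and $c_j=m_i$, then every run of $X_i$ improves $S_j$.}
\end{equation}

\emph{Step 2: the travelers are served along an Euler tour.}
Let $w$ and $w'$ be the first two agents of a separator, with start positions $j$ and $j+1$.
Then $c_{j-1}=c_j=c_{j+1}$, and $w'$ directly follows $w$ in the line whenever the alcove is empty.
We claim that every pass of $w$ is loaded.
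Otherwise, consider its first empty pass.
Until then only loaded passes have changed its position, which is therefore $j$ when it is in $R$ and $j-1$ when it is in $L$.

If the empty pass goes to $L$, it raises $\ell$ to $j$ and begins a run of $X_{j+1}$.
Just before this run, $S_{j+1}$ consists of $w'$ and the $j$ agents of the base.
So the only agent that $S_{j+1}$ can lose is $w'$, whose target position is $j+1$.
This contradicts~\eqref{eq:tight}.

If the empty pass goes to $R$, it lowers $\ell$ from $j-1$ and ends a run of $X_j$.
Just after this run, $S_j$ consists of $w'$ and the $j-1$ agents of the base.
So the only agent that $S_j$ can have gained is $w'$, which again contradicts~\eqref{eq:tight}.

Thus the first agent of a separator never changes stacks while the alcove is empty.
It follows that the first pickup takes place in the first station, and every later pickup takes place in the station of the preceding drop.
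The travelers, in the order of their pickups, form a walk that uses each of them once.
This walk corresponds to an Euler tour of $H$ that begins with $e_0$.

\emph{Step 3: the tour is legal.}
Take a gate in positions $a,\dots,a+3$.
Let $x$ be the traveler delivered in the first visit to it, and let $y$ be the outgoing traveler left behind in that visit.
Consider the state just after the other incoming traveler is picked up at its left turn.
The separator to the left of the gate is then in $R$, and by Step~2 its agents are in their start positions.
In particular, the state belongs to neither $X_a$ nor $X_{a+3}$.

The agents $z,z'$ are never picked up, $y$ has not been picked up yet, and $x$ will not be picked up again.
Positions $a,\dots,a+3$ therefore hold $y,z,z',x$ in this order, so $y\in S_a$ and $x\notin S_{a+2}$.

By~\eqref{eq:gate} and~\eqref{eq:tight}, every run of $X_a$ improves $S_a$.
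The traveler $y_1$ starts outside $S_a$ and has target position greater than $a$, so no run adds it to $S_a$.
Hence $y=y_2$.
Likewise, every run of $X_{a+3}$ improves $S_{a+2}$.
The traveler $x_2$ starts in $S_{a+2}$ and has target position $a+2$, so no run removes it.
Hence $x=x_1$.
The first visit thus uses $x_1$ and $y_1$, and $\phi$ is satisfiable by Lemma~\ref{lem:tour}.
\end{proof}

\section{Time-Optimal MAPF}\label{sec:time}
We now place $I$ in a corridor.
For an integer $F\ge0$, the instance $M_F$ is defined on $Y_{n+F}$.
An agent of $I$ with start position $i$ and target position $i'$ goes from depth $F+i$ to depth $F+i'$ in the right arm, where depth means distance from the junction.
Depths $1,\dots,F$ hold \emph{padding agents}, whose targets are their start vertices.

Every motion plan induces a sequence of transfers.
A transfer occurs whenever an agent enters the junction from one of its three branches and next leaves it into another.
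An agent that returns to the branch it came from is regarded as having stayed there.
The junction holds one agent at a time, and agents cannot overtake within a branch, so the resulting sequence is valid.

Conversely, $T$ transfers can be carried out with makespan at most $T+1$.
At time $\tau\in\{1,\dots,T\}$, put the agent of the $\tau$th transfer on the junction, and put the other agents of each branch at depths $1,2,\dots$ in stack order.
Between times $\tau$ and $\tau+1$, the destination branch of transfer $\tau$ moves one step outward and the source branch of transfer $\tau+1$ moves one step inward.
If these branches coincide, the two transfers move the same agent and everyone waits.
No collision occurs.

\begin{theorem}\label{thm:time}
Let $F=n(T^*+1)+1$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\phi$ is satisfiable;
\item[(ii)] $M_0$ has a plan with makespan at most $T^*+1$;
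\item[(iii)] $M_F$ has a plan with flowtime at most $(F+n)(2F+T^*+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\phi$ is satisfiable, Theorem~\ref{thm:shunt} and the plan above give (ii).
For (iii), pass the padding agents to $L$, solve $I$, and pass them back.
All agents complete by time $2F+T^*+1$.

Suppose that $\phi$ is unsatisfiable.
A plan for $M_0$ induces at least $T^*+1$ transfers.
They occupy the junction at distinct positive times, and the junction is not a target, so the makespan is at least $T^*+2$.

In a plan for $M_F$, ignoring the padding agents leaves a solution of $I$.
The agents of $I$ thus make at least $T^*+1$ transfers.
None of them reaches the junction before time $F+1$, so the last of these transfers occupies it at some time $\tau\ge F+T^*+1$.
This transfer goes to $R$, which must then be free of padding agents.
The padding agents enter $R$ for the last time afterwards, in order of decreasing target depth.
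The one with target depth $i$ is therefore on the junction at time $\tau+F-i+1$ or later, and it completes no earlier than $\tau+F+1\ge 2F+T^*+2$.

The bottom agent of $R$ has to change, so every agent of $I$ visits the junction and completes after time $2F$.
The flowtime is thus at least $F(2F+T^*+2)+2Fn$.
This exceeds the bound in (iii) by $F-n(T^*+1)=1$.
\end{proof}

Both instances have polynomial size.
In fact, $M_0$ has $O(|\phi|)$ vertices and agents, so the makespan reduction is linear in the sense of~\cite{gh}.

\begin{corollary}\label{cor:time}
Minimizing makespan and minimizing flowtime are NP-hard on the graphs $Y_k$, even when all start and target vertices lie in one arm.
\end{corollary}

\section{Distance-Optimal MAPF}\label{sec:dist}
The corridor does not give hardness for distance in the same way.
An agent that is far from the junction can stay put while others go back and forth, so transfers have no fixed cost.
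We remove this freedom by closing the corridor into a ring and filling it with agents.

Let $P=T^*+3$, and let $N$ be the odd number in $\{n+2P+1,\,n+2P+2\}$.
The ring of the instance $M'$ consists of the junction and a path $v_1,\dots,v_N$.
An agent of $I$ with start position $i$ and target position $i'$ goes from $v_i$ to $v_{i'}$.
The vertices $v_{n+1},\dots,v_N$ hold padding agents whose targets are their start vertices.
Only the junction and the alcove are initially empty.
The end $v_1$ will be the top of $R$, and the end $v_N$ will be the top of $L$.
Put $D=2\sum_{j=1}^n c_j$, and note that $D\le T^*$.

\begin{theorem}\label{thm:dist}
$M'$ has a plan with distance cost at most $2T^*+(N-1)D$ if and only if $\phi$ is satisfiable.
In that case the plan can be chosen to be sequential.
\end{theorem}

\begin{proof}
Suppose that $\phi$ is satisfiable, and take the $T^*$ transfers constructed in the proof of Theorem~\ref{thm:shunt}.
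Each costs two moves through the junction.
We also use \emph{shifts}: when the only empty vertex of the path is one of its ends, all $N-1$ agents on the path move one step, which empties the other end.

Between transfers, the path is full if the alcove is empty.
Otherwise its empty vertex will be the end from which the last transfer took its agent.
A pickup needs no shift.
An empty pass needs one, made while its agent stands on the junction.
A loaded pass or a drop is preceded by one shift, unless its destination is the source of the previous transfer.

This exception occurs twice in each visit to a gate, at the drop and at the pass that follows the pickup.
It also occurs at the drop in each turn other than the first station, and nowhere else.
The demand changes four times along a gate and once at a turn, so the number of exceptions is $\sum_{i=1}^n|c_i-c_{i-1}|-1$.
Using $2m_i=c_{i-1}+c_i+|c_i-c_{i-1}|$, the number of shifts is
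\[
T^*-K-\Bigl(\sum_{i=1}^n|c_i-c_{i-1}|-1\Bigr)=D .
\]
The plan is sequential and has the required cost.

For the other direction, take a plan within the bound.
The ring has $N+1$ vertices and is never full.
The agents that move in one step thus form chains, which can be moved one agent at a time from the front.
So we may assume that the plan is sequential.

For an edge $e=v_iv_{i+1}$, let $f_e$ be the number of traversals so far toward $v_i$ minus the number toward $v_{i+1}$.
The path starts full and never has more than two empty vertices.
Hence the values of $f_e$ on any two edges always differ by at most two.

Choose a padding agent $r$ with at least $P$ agents on each side of it on the path.
If $r$ ever reached an end of the path, then at the first such time the edge at that end would have $|f_e|\ge P$.
Every edge of the path would have been traversed at least $P-2=T^*+1$ times.
The cost would then be at least $(N-1)D+(N-1)$, which is too large since $N-1>2T^*$.

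Therefore $r$ splits the agents on the path into two stacks throughout the plan: $R$ on the side of $v_1$, including $r$, and $L$ on the side of $v_N$.
As in Section~\ref{sec:time}, the plan induces a sequence of transfers, say $T$ of them.
Let $\ell_0$ be the height of $L$ in the first state, which is also its height in the last state.
For $1\le j\le n$, the demand of this sequence at position $\ell_0+j$ is $c_j$.

For each state choose a time at which the junction is empty and the plan is in that state, using the start and the end of the plan for the first and the last state.
At such a time the path has $b$ empty vertices.
For $e=v_iv_{i+1}$, exactly $f_e-(\ell-\ell_0)$ of them are among $v_{i+1},\dots,v_N$.
Thus
\[
\ell-\ell_0\;\le\; f_e\;\le\;\ell-\ell_0+b .
\]
It follows that, for $1\le j\le n$, the set of states with $f_e\ge j$ is admissible for $\ell_0+j$.
By Lemma~\ref{lem:cut} it has at least $c_j$ runs, and each run requires a step of $f_e$ from $j-1$ to $j$ and a step back.
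Summing over $j$, each of the $N-1$ edges of the path is traversed at least $D$ times.

The edges at the junction are traversed at least $2T$ times in total, so $T\le T^*$.
Ignoring the padding agents leaves a solution of $I$ with at most $T^*$ transfers, and $\phi$ is satisfiable by Theorem~\ref{thm:shunt}.
\end{proof}

The instance has polynomial size.
Its ring has even length, so it can be drawn as in Figure~\ref{fig:maps}.

\begin{corollary}\label{cor:dist}
Minimizing total distance is NP-hard on a cycle with one pendant vertex, even if the graph is a 3-row grid with obstacles and exactly two vertices are empty.
The result applies to parallel as well as sequential motion.
\end{corollary}

\section{A Dichotomy for Time-Optimal MAPF}\label{sec:dich}
We now show that, when degrees are bounded, excluding a single $Y_k$ makes the time objectives tractable.
Call a connected graph a \emph{$\beta$-dumbbell} if it consists of a path, called its \emph{bar}, and two disjoint connected graphs with at most $\beta$ vertices each, one joined by a single edge to each end of the bar.

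\begin{lemma}\label{lem:structure}
Let $k\ge1$, $\Delta\ge2$ and $\beta=\Delta^{4k+1}$.
A connected graph of maximum degree at most $\Delta$ with no subgraph $Y_k$ has at most $\beta$ vertices, or is a cycle, or is a $\beta$-dumbbell.
\end{lemma}

\begin{proof}
Let $\delta$ be the diameter.
If $\delta\le4k$, there are at most $\beta$ vertices.
Otherwise take a shortest path $v_0,\dots,v_\delta$ between two vertices at distance $\delta$.
It is induced, so each vertex of the subpath $B=v_k,\dots,v_{\delta-k}$ has degree two, as a third neighbor would create a $Y_k$.

Suppose that $B$ lies on a cycle.
A shortest such cycle is induced and has more than $2k$ vertices.
A vertex outside it with a neighbor on it would create a $Y_k$, so the cycle is the whole graph.

Otherwise, deleting $B$ leaves two components, each attached by one edge.
A vertex $u$ in the component of $v_0$ satisfies $\delta\ge \operatorname{dist}(u,v_\delta)=\operatorname{dist}(u,v_k)+\delta-k$.
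This component therefore lies within distance $k$ of $v_k$ and has at most $\beta$ vertices.
The other component is symmetric.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $\mathcal G$ be a class of graphs of bounded maximum degree that is closed under taking subgraphs.
If $\mathcal G$ contains $Y_k$ for every $k$, then minimizing makespan and minimizing flowtime are NP-hard on $\mathcal G$.
Otherwise both can be done in polynomial time, with an exponent that depends on $\mathcal G$.
\end{theorem}

\begin{proof}
The first part is Corollary~\ref{cor:time}.
For the second, we solve each component separately according to Lemma~\ref{lem:structure}.
Let $V$ be its vertex set and $n$ its number of agents.
On the integer line, the \emph{direct trajectory} from $s$ to $t$ is $\tau\mapsto\med(s-\tau,\,t,\,s+\tau)$, where $\med$ is the median.
Direct trajectories whose starts and targets are in the same order keep that order, whether it is strict or weak.

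\emph{Cycles.}
Unroll the cycle onto the integers.
A plan is collision-free exactly when the lifted locations satisfy $p_1<\dots<p_n<p_1+|V|$ at all times.
These inequalities determine the lifted targets up to a common multiple of $|V|$, or show that no plan exists.
For each choice of the multiple, the direct trajectories are collision-free and optimal for every agent.
The displacements of any two agents differ by less than $|V|$, so only a constant number of choices can be optimal.

\emph{Dumbbells with more than $2\beta+2$ agents.}
Number the agents from one end of the dumbbell to the other, arbitrarily within the two end graphs.
Agents $\beta+1,\dots,n-\beta$ start on the bar.
They never leave it, since that would put $\beta+1$ agents in an end graph, and they keep their order.
We may assume that their targets lie on the bar in this order.
The \emph{offset} of such an agent $i$ is the index of its vertex along the bar minus $i$.
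These agents avoid one another exactly when their offsets are always nondecreasing in $i$.

Call the first $\beta+1$ and the last $\beta+1$ agents \emph{key agents}.
Fix a plan for the key agents alone in which the offsets $\lambda(\tau)$ and $\rho(\tau)$ of agents $\beta+1$ and $n-\beta$ satisfy $\lambda(\tau)\le\rho(\tau)$ at all times.
Any other agent $i$, with start offset $s_i$ and target offset $t_i$, can complete by time $\tau$ only if
\begin{equation}\label{eq:done}
\tau\ge|s_i-t_i|\qquad\text{and}\qquad \max_{\tau'\ge\tau}\lambda(\tau')\;\le\; t_i\;\le\;\min_{\tau'\ge\tau}\rho(\tau').
\end{equation}
Give this agent the offset $\med(\lambda(\tau),g_i(\tau),\rho(\tau))$, where $g_i$ is the direct trajectory from $s_i$ to $t_i$.
These offsets start at $s_i$, change by at most one per step, lie between $\lambda$ and $\rho$, and are nondecreasing in $i$.
Moreover, agent $i$ has completed as soon as~\eqref{eq:done} holds.
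This extension of the key agents' plan is therefore optimal for all the other agents at once.

It remains to choose the plan of the key agents.
They have at most $Q=|V|^{2\beta+2}$ placements.
A solvable instance thus has a plan of makespan at most $Q$, and an optimal plan for either objective ends by time $nQ$.
We run a dynamic program backwards from time $nQ$, starting with the key agents at their targets.
An entry records the time $\tau$, the placement of the key agents, the set of key agents that have completed by time $\tau$, and the two extrema in~\eqref{eq:done}.
There are polynomially many entries.
An entry for time $\tau$ and a valid preceding placement determine the entry for time $\tau-1$.

Each entry also determines how many agents have not completed by its time.
The flowtime is the sum of these numbers over all times, and the makespan is the number of times at which they are positive.
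Both are minimized by a shortest-path computation over the entries, ending at time $0$ in the start placement.

\emph{Remaining cases.}
There are at most $2\beta+2$ agents.
We use the same dynamic program with every agent as a key agent and with no offsets.
\end{proof}

The degree bound cannot be dropped unless $\mathrm{P}=\mathrm{NP}$: subdivided stars of depth three do not contain $Y_4$, and minimizing makespan on them is NP-hard~\cite{geft26}.

\section{Conclusion}
One pendant vertex makes time-optimal MAPF NP-hard on a path and distance-optimal MAPF NP-hard on a cycle.
For the time objectives, the corridor with one alcove accounts for all hardness among subgraph-closed classes of bounded degree.

\subsection{Implications of the hardness results}
Our corridor offers no choice of routes, has one junction, and has room for one agent to wait outside the main line.
Unless $\mathrm{P}=\mathrm{NP}$, time-optimal MAPF therefore has no polynomial-time algorithm even if we simultaneously bound the degree, the bandwidth, the numbers of leaves and of branching vertices, and the number of vertices whose deletion leaves a path.
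The ring gives the same conclusion for distance, where the number of empty vertices may be bounded as well.

In these instances the difficulty lies in the order in which agents take turns using the passing place.
Tractability in such environments has to come from assumptions on the agents, such as their number or how far they move within the order.

\subsection{Future work}
The main remaining case is total distance on $Y_k$.
There the cost of moving a group of agents back and forth through the junction grows quadratically with the size of the group, and the long trips of our construction are too expensive.
It would also be interesting to classify families of grid maps that are closed only under adding obstacles, since deleting single edges is then not allowed.
Finally, our reductions concern exact optimization and leave open whether the two environments admit approximation schemes.

\end{document}
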